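# Sharp Rademacher Bounds for Multiclass and Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass and structured predictors assign a score to each of $k$ labels, and their usual losses are Lipschitz in the $\ell_\infty$ norm of the scores. For norm-bounded predictors on $m$ samples, the known dimension-free bounds on Rademacher complexity pay either $\sqrt k$ or logarithmic factors that grow with $m$. We determine the worst-case complexity of linear predictors up to universal constants. For convex losses it is $\sqrt{\log k/m}$, with no logarithm of the sample size. Without convexity such a logarithm is necessary: for $m\ge\log_2k$ the complexity is $\sqrt{\Lambda\log(1+k/\Lambda)/m}$, where $\Lambda=\log_2(2m/\log_2k)$. We also find the exact rate for weight matrices of bounded Frobenius norm. For convex hulls of finitely many base predictors, we improve the known upper bounds and give matching lower bounds in stated ranges of the parameters. The upper bounds come from a chaining argument in which all scales share one information budget.

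## 1 Introduction

Many prediction rules compute a score for each of $k$ labels and return the label with the largest score. Examples include multiclass support vector machines, multinomial logistic regression, conditional random fields and boosted ensembles. The number of labels can be very large, and in structured prediction it is often exponential in the length of the output.

Uniform generalization bounds for these rules are governed by the Rademacher complexity of the loss class (Bartlett and Mendelson, 2002). For a single score, the contraction principle removes a Lipschitz loss at no cost (Ledoux and Talagrand, 1991). Linear predictors of unit norm then have complexity at most $1/\sqrt m$ on $m$ points of unit norm, in any dimension.

### 1.1 The cost of many labels

With $k$ scores, the loss can no longer be removed for free. However, the cross-entropy and multiclass hinge losses are Lipschitz in the $\ell_\infty$ norm with a constant independent of $k$, so one expects the cost to be mild.

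**Prior theory.** There are two main approaches.

- Vector contraction inequalities (Maurer, 2016; Cortes et al., 2016) give $O(\sqrt{k/m})$ for linear predictors. This is optimal in $m$ but polynomial in $k$.
- Covering numbers in $\ell_\infty$ (Zhang, 2002), combined with Dudley's integral, give $O(\log^{3/2}(mk)/\sqrt m)$. See Lei et al. (2019) for multiclass prediction, Mustafa et al. (2021) for structured prediction, and Foster and Rakhlin (2019) for a related inequality for general classes.

For the convex hull of $M$ bounded base predictors, both bounds hold with an extra factor $\sqrt{\log M}$. In the other direction, constructions from stochastic convex optimization (Feldman, 2016) show that linear predictors must pay $\sqrt{\log k}$.

**Gap.** To our knowledge, no existing bound for these loss classes is both logarithmic in $k$ and of order $1/\sqrt m$. Nor was it known whether the logarithms of $m$ are an artifact of Dudley's integral. This leads to the following question.

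> *What is the exact cost of an $\ell_\infty$-Lipschitz loss on $k$ scores, and must it grow with the sample size?*

### 1.2 Our contributions

The answer depends on whether the loss is convex. For linear predictors, the table gives the order of $m$ times the squared worst-case Rademacher complexity. It holds for all $k\ge2$ and $m\ge\log_2k$, with $\Lambda=\log_2(2m/\log_2k)$.

| Predictors | Convex losses | Arbitrary losses |
|---|---|---|
| One weight vector per label, Frobenius norm | $\log k$ | $\log k\cdot\min\{\log k,\Lambda\}$ |
| Arbitrary joint features | $\log k$ | $\Lambda\log(1+k/\Lambda)$ |

Every entry is both an upper and a lower bound. When $k=m$, for example, the factor $\log^{3/2}m$ in the covering bound becomes $\sqrt{\log m}$ for convex losses and $\log m$ for arbitrary losses.

We also treat convex hulls, with $\Lambda$ adjusted for their size. For large hulls and arbitrary losses, our bounds match whenever $k\le\Lambda$ or $k\ge\Lambda^2$. For convex losses they match when $k$ is constant or at least a fixed power of $m$. We do not close the remaining cases for convex hulls.

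### 1.3 Related work

**Margin bounds and clustering.** Schapire et al. (1998) prove a multiclass margin bound for voting classifiers of order $\sqrt{\log(mk)\log M/m}$ at constant margin. It compares errors at two different margins, so it needs only one scale of approximation and does not bound the complexity of a fixed loss. Cohen-Addad, Lattanzi and Schwiegelshohn (2025) obtain the rate $\sqrt{k\log k/m}$ for $k$-means. This is the closest earlier result we know without a logarithm of $m$, and Theorem 1 recovers that rate as a special case.

**Refinements of Dudley's integral.** Talagrand's theorem on uniformly convex bodies (Talagrand, 2014, Chapter 4) can be combined with the dual Sudakov inequality, as in Lee (2023). For linear predictors this route gives $O(\sqrt{\log m\log k/m})$. Theorem 2 sharpens this bound and shows that its dependence on $m$ is real. Burstein, Iosevich and Krause (2026) use entropic descent to remove a logarithm from restricted isometry bounds.

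**Information-theoretic tools.** Bounding selection bias by mutual information goes back to Russo and Zou (2016), and Asadi, Abbe and Verdú (2018) combine this with chaining. Our chain is controlled by the information between two observations of the same parameter, called predictive information by Bialek, Nemenman and Tishby (2001). The observations for convex hulls come from Maurey's empirical method (Pisier, 1981). Our treatment of convex losses adapts an idea from the analysis of Thompson sampling by Russo and Van Roy (2016), who charge regret to the entropy of the best action.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm and $\lg$ for the base-two logarithm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The norm $\|\cdot\|$ is the Euclidean or Hilbert norm. Throughout, $k\ge2$.

## 2 Preliminaries

**Losses and complexity.** A *loss* is a function $\phi:\mathbb R^k\to\mathbb R$ with $|\phi(z)-\phi(z')|\le\|z-z'\|_\infty$. Each sample point $i\in[m]$ has its own loss $\phi_i$, which incorporates its true label. For a set $\mathcal V\subseteq\mathbb R^{m\times k}$ of score arrays with rows $v_1,\dots,v_m$, define
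$$
\mathsf{Rad}(\phi\circ\mathcal V)=\frac1m\,\mathbb E\sup_{v\in\mathcal V}\sum_{i=1}^m\varepsilon_i\phi_i(v_i),
$$
where the $\varepsilon_i$ are independent uniform signs.

**Predictor classes.** We consider three kinds of score sets $\mathcal V=\{v(\theta)\}$.

- *Linear predictors* ($\mathsf{lin}$). Here $v_{i,a}(\theta)=\langle w_{i,a},\theta\rangle$. The features $w_{i,a}$ are fixed vectors in the unit ball of a Hilbert space, and $\theta$ ranges over that ball.
- *Multiclass linear predictors* ($\mathsf{mc}$). This is the special case $v_{i,a}(\theta)=\langle x_i,\theta_a\rangle$, with $\|x_i\|\le1$ and $\sum_a\|\theta_a\|^2\le1$. It corresponds to $w_{i,a}=x_i\otimes e_a$.
- *Convex hulls* ($\mathsf{hull}$). Here $v(\theta)=\sum_{h=1}^M\theta_hu^{(h)}$. The arrays $u^{(h)}\in[-1,1]^{m\times k}$ are fixed, $M\ge2$, and $\theta$ ranges over probability vectors.

For a class $\mathcal C$, let $\mathsf{Rad}^{\mathsf{all}}_{\mathcal C}$ be the supremum of $\mathsf{Rad}(\phi\circ\mathcal V)$ over its score sets and over all losses, with $m$, $k$ and $M$ fixed. Define $\mathsf{Rad}^{\mathsf{cvx}}_{\mathcal C}$ in the same way with convex losses. Other norm bounds and Lipschitz constants follow by scaling.

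**Information measures.** Besides the chain rule, data processing and Pinsker's inequality, we use two standard facts. If $X$ and $X'$ are conditionally independent given $\theta$, then
$$
I(\theta;X,X')=I(\theta;X)+I(\theta;X')-I(X;X').\tag{1}
$$
For distributions $\pi,\pi'$ on $[k]$ and any $f\in\mathbb R^k$,
$$
\sum_a\pi(a)f_a\le\mathsf{KL}(\pi\,\|\,\pi')+\log\sum_a\pi'(a)e^{f_a}.\tag{2}
$$

## 3 Main results

### 3.1 Linear predictors

We begin with convex losses.

**Theorem 1.** *For all $m\ge1$, we have $\mathsf{Rad}^{\mathsf{cvx}}_{\mathsf{lin}}\lesssim\sqrt{\log k/m}$. If $m\ge\lg k$, then*
$$
\mathsf{Rad}^{\mathsf{cvx}}_{\mathsf{mc}}\asymp\mathsf{Rad}^{\mathsf{cvx}}_{\mathsf{lin}}\asymp\sqrt{\frac{\log k}{m}}.
$$

The next theorem shows that convexity cannot be dropped.

**Theorem 2.** *Let $m\ge\lg k$ and $\Lambda=\lg(2m/\lg k)$. Then*
$$
\mathsf{Rad}^{\mathsf{all}}_{\mathsf{lin}}\asymp\sqrt{\frac{\Lambda\log(1+k/\Lambda)}{m}},
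\qquad
\mathsf{Rad}^{\mathsf{all}}_{\mathsf{mc}}\asymp\sqrt{\frac{\log k\cdot\min\{\log k,\Lambda\}}{m}}.
$$

These results have several consequences.

- *Standard losses.* Cross-entropy and the multiclass and structured hinge losses are convex and 2-Lipschitz in $\ell_\infty$. Theorem 1 gives complexity $O(\sqrt{\log k/m})$ for each of them, with any bounded joint feature map. By scalar contraction, the bound survives composition with a Lipschitz function of one variable. The ramp loss at margin $\gamma$ therefore has complexity $O(\gamma^{-1}\sqrt{\log k/m})$.

- *Clustering.* For points and centers in the unit ball,
$$
\min_a\|x-c_a\|^2=\|x\|^2-\max_a\big(2\langle x,c_a\rangle-\|c_a\|^2\big).
$$
The terms in the maximum are linear in $(c_a,\|c_a\|^2)_{a\in[k]}$, which has norm at most $\sqrt{2k}$. Theorem 1 thus recovers the rate $\sqrt{k\log k/m}$ for $k$-means.

- *Tightness of vector contraction.* When $k\le\Lambda$, Theorem 2 gives $\mathsf{Rad}^{\mathsf{all}}_{\mathsf{lin}}\asymp\sqrt{k/m}$. Any bound for arbitrary losses of the form $C(k)/\sqrt m$ must therefore have $C(k)\gtrsim\sqrt k$. Convexity lowers this to $\sqrt{\log k}$, and the multiclass structure alone lowers it to $\log k$.

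### 3.2 Convex hulls

**Theorem 3.** *Let $m\ge\lg k\lg M$ and $\Lambda=\lg\big(2m/(\lg k\lg M)\big)$. Then*
$$
\mathsf{Rad}^{\mathsf{all}}_{\mathsf{hull}}\lesssim\sqrt{\frac{\log M\cdot\min\{k,\ \Lambda\log k\}}{m}},
\qquad
\mathsf{Rad}^{\mathsf{cvx}}_{\mathsf{hull}}\lesssim\sqrt{\frac{\log M\cdot\min\{k,\ \Lambda+\log k\}}{m}}.
$$
*If also $M\ge m^{10}$, then*
$$
\mathsf{Rad}^{\mathsf{all}}_{\mathsf{hull}}\gtrsim\sqrt{\frac{\log M\cdot\Lambda\log(1+k/\Lambda)}{m}},
\qquad
\mathsf{Rad}^{\mathsf{cvx}}_{\mathsf{hull}}\gtrsim\sqrt{\frac{\log M\log k}{m}}.
$$

## 4 Analysis

This section proves the theorems from six lemmas, whose proofs are in the appendix. Put $L=1$ for linear predictors and $L=\lg M$ for convex hulls. In both cases $\Lambda=\lg(2m/(L\lg k))$.

### 4.1 Upper bounds

**Step 1: Reduction to Bayesian estimation.** For linear predictors, restrict $\theta$ to the span of the features, which is finite-dimensional. For each sign vector $\varepsilon$, fix a maximizer $\theta=\theta(\varepsilon)$ in the definition of $\mathsf{Rad}$. Then $\theta$ is a random parameter with finitely many values. Writing $F_i=\phi_i(v_i(\theta))$, we have
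$$
\mathsf{Rad}(\phi\circ\mathcal V)=\frac1m\mathbb E\langle\varepsilon,F\rangle.
$$

Let $Y_0,Y_1,\dots$ be observations that, given $\theta$, are independent of each other and of $\varepsilon$. Put $O_j=(Y_0,\dots,Y_j)$, with $O_{-1}$ empty. Let $O_j'$ be a copy of $O_j$ that is conditionally independent of it given $\theta$. Define
$$
P_j=I(O_j;O_j'),\qquad
d_j^2=\frac1m\sum_i\mathbb E\operatorname{Var}(F_i\mid O_j),\qquad
S_J=\sum_{j=0}^J2^jd_j^2.
$$
The sequence $P_j$ is nondecreasing and $d_j$ is nonincreasing. Also $d_j\le1$, because $|F_i-\phi_i(0)|\le1$.

**Lemma 1.** *For every $J\ge0$,*
$$
\mathsf{Rad}(\phi\circ\mathcal V)\le\frac{12}{\sqrt m}\sum_{j=0}^J\sqrt{P_j}\,d_{j-1}+3d_J.
$$

The lemma involves $P_j$ in place of the larger quantity $I(\theta;O_j)$. This matters because the terms $2^{-j}P_j$ will be summable.

**Step 2: Choice of observations.** The observation $Y_j$ contains $2^j$ *sketches* of $\theta$, which are independent given $\theta$.

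- For a convex hull, a sketch is an index $h\in[M]$ drawn from $\theta$.
- For a linear predictor, a sketch is $\theta$ plus a standard Gaussian vector.

For a linear predictor, $Y_j$ also contains the measurement
$$
G_j=\frac{2^j}{\sqrt k}\,Q^{1/2}\theta+g_j,\qquad Q=\frac1m\sum_{i,a}w_{i,a}w_{i,a}^\top,
$$
where $g_j$ is an independent standard Gaussian vector. Note that $\operatorname{tr}Q\le k$.

**Lemma 2.** *These observations satisfy $\sum_{j\ge0}2^{-j}P_j\lesssim L$.*

Let $J\ge0$ be the least integer with $2^J\ge m/L$. We have $\sum_{j=0}^J2^jd_{j-1}^2\le1+2S_J$ and $d_J^2\le LS_J/m$. Lemmas 1 and 2 and the Cauchy–Schwarz inequality therefore give
$$
\mathsf{Rad}(\phi\circ\mathcal V)\lesssim\sqrt{\frac{L(1+S_J)}{m}}.\tag{3}
$$

**Step 3: Bounding the posterior variances.** We first estimate the scores.

**Lemma 3.** *There are estimates $\widehat v_j$, computed from $Y_j$, such that*
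$$
\widehat v_{j,i,a}-v_{i,a}(\theta)=Z_{j,i,a}+b_{j,i,a},
$$
*where $b_{j,i,a}$ depends only on $\theta$ and*
$$
\mathbb E\big[\exp(2^jZ_{j,i,a}^2/4)\,\big|\,\theta,O_{j-1}\big]\le1+\tau_{j,i,a}/2\tag{4}
$$
*for deterministic numbers $\tau_{j,i,a}\in[0,1]$. They can be chosen as follows.*

*(a) For convex hulls, $b_{j,i,a}=0$ and $\tau_{j,i,a}=1$.*

*(b) For linear predictors and any chosen $\beta\in[1,k]$, the variable $Z_{j,i,a}$ is a centered Gaussian with variance $2^{-j}\tau_{j,i,a}$, and*
$$
\sum_{j\ge0}\tau_{j,i,a}\le3+\lg(k/\beta),\qquad
\frac1m\sum_{j\ge0}2^j\sum_{i,a}b_{j,i,a}^2\le2\beta.
$$
*For multiclass linear predictors, $\tau_{j,i,a}$ does not depend on $a$.*

Next we pass from scores to losses. Write
$$
\Gamma_{j,i}=2^j\,\mathbb E\operatorname{Var}(F_i\mid O_j),\qquad B_{j,i}=2^j\,\mathbb E\sum_ab_{j,i,a}^2,
$$
so that $S_J=m^{-1}\sum_i\sum_{j\le J}\Gamma_{j,i}$.

**Lemma 4.** *(a) For every loss $\phi_i$,*
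$$
\Gamma_{j,i}\le2^{j+1}\,\mathbb E\max_aZ_{j,i,a}^2+2B_{j,i}
\le8\log\Big(1+\frac12\sum_a\tau_{j,i,a}\Big)+2B_{j,i}.
$$

*(b) If $\phi_i$ is convex, there are a distribution $\mu_i$ on $[k]$ and numbers $\Delta_{j,i}\ge0$ with $\sum_j\Delta_{j,i}\le\log k$ such that, for every $j$,*
$$
\Gamma_{j,i}\le16\Delta_{j,i}+16\sum_a\mu_i(a)\tau_{j,i,a}+8B_{j,i}.
$$

In words, an arbitrary loss may pay $\log k$ at every scale. A convex loss pays it once in total, and otherwise behaves like a single label drawn from $\mu_i$.

**Step 4: Summing over scales.** For Theorem 1, apply Lemma 3(b) with $\beta=1$ and Lemma 4(b):
$$
S_J\le16\log k+16(3+\lg k)+16\lesssim\log k.
$$
Inequality (3) gives the upper bound of Theorem 1.

In the remaining cases, $m\ge L\lg k$ and hence $\Lambda\ge1$. Since $d_j\le1$, the scales with $2^j<\lg k$ contribute at most $2\lg k$ to $S_J$. Since $2^J<2m/L$, there are at most $\Lambda+1\le2\Lambda$ other scales.

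*Linear predictors with arbitrary losses.* Take $\beta=\min\{k,\Lambda\}$. We use Lemma 4(a), concavity of the logarithm, and the fact that $x\log(1+c/x)$ increases in $x$. They give
$$
S_J\le2\lg k+16\Lambda\log\Big(1+\frac{k\,(3+\lg(k/\beta))}{4\Lambda}\Big)+4\beta.
$$
The argument of the logarithm is at most $(1+k/\Lambda)^2$. Both $\lg k$ and $\beta$ are $O(\Lambda\log(1+k/\Lambda))$. Hence $S_J\lesssim\Lambda\log(1+k/\Lambda)$.

*Multiclass linear predictors with arbitrary losses.* Take $\beta=1$. The $k$ Gaussians $Z_{j,i,a}$ have equal variance, so $2^j\,\mathbb E\max_aZ_{j,i,a}^2\lesssim\tau_{j,i,1}\log k$. Over the remaining scales, the numbers $\tau_{j,i,1}$ sum to at most $\min\{3+\lg k,\,2\Lambda\}$. Hence $S_J\lesssim\log k\cdot\min\{\log k,\Lambda\}$.

*Convex hulls.* Lemmas 3(a) and 4 give $S_J\lesssim\Lambda\log k$ for arbitrary losses and $S_J\lesssim\Lambda+\log k$ for convex losses.

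For the term $k$ in Theorem 3, we use the inequality of Maurer (2016). It states that if each $\phi_i$ is 1-Lipschitz in the Euclidean norm, then
$$
\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_i\phi_i(v_i)\le\sqrt2\,\mathbb E\sup_{v\in\mathcal V}\sum_{i,a}\varepsilon_{i,a}v_{i,a},
$$
with independent uniform signs $\varepsilon_{i,a}$. Our losses satisfy this condition. The supremum on the right is a maximum over $M$ arrays of norm at most $\sqrt{mk}$, so the right side is at most $2\sqrt{mk\log M}$.

Together with (3), these estimates prove the upper bounds in Theorems 2 and 3.

### 4.2 Lower bounds

Our construction is a tree of the kind used in lower bounds for Gaussian processes (Talagrand, 2014). It stores independent information at geometrically decreasing amplitudes.

**Step 1: A multiscale family of parameters.** Fix positive integers $R,r,D$ with
$$
D\,4^{R-1}r\le m.\tag{5}
$$
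Scale $j\in\{0,\dots,R-1\}$ has $D4^j$ *cells* and amplitude $\delta_j=2^{-j}/\sqrt R$. A *message* $\sigma$ assigns a symbol $\sigma(j,c)\in\{\pm1\}^r$ to each cell $(j,c)$. Give each cell one coordinate per symbol, and define
$$
\theta^\sigma(j,c,a)=\delta_j\,\mathbf 1\{a=\sigma(j,c)\},\qquad a\in\{\pm1\}^r.
$$
Then $\|\theta^\sigma\|^2=D$.

For each scale $j$, each sample point $i$ independently draws a uniform *address* $(c_{i,j},\nu_{i,j})\in[D4^j]\times[r]$. Let $s_{i,j}(\sigma)\in\{\pm1\}$ be entry $\nu_{i,j}$ of the symbol $\sigma(j,c_{i,j})$.

**Step 2: Construction of the losses.** In the next lemma, the score set may depend on the addresses, and $\mathbb E$ averages over them.

**Lemma 5.** *Suppose that $\mathcal V$ contains an array $v^\sigma$ for every message $\sigma$.*

*(a) Suppose that $\|v_i^\sigma-v_i^{\sigma'}\|_\infty\ge\delta_j/4$ whenever $s_{i,j}(\sigma)\ne s_{i,j}(\sigma')$. Then there are losses with*
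$$
\mathbb E\,\mathsf{Rad}(\phi\circ\mathcal V)\ge\frac1{32}\sqrt{\frac{RDr}{m}}.
$$

*(b) Let $R=1$, and identify $2^r$ of the labels with the symbols. Suppose that $v_i^\sigma$ depends on $i$ only through $c_{i,0}$. Suppose also that its entry at $\sigma(0,c_{i,0})$ is at least $3/8$ and its other entries are at most $1/8$. Then there are convex losses with*
$$
\mathbb E\,\mathsf{Rad}(\phi\circ\mathcal V)\ge\frac1{16}\sqrt{\frac{Dr}{m}}.
$$

In each case, some fixed choice of addresses attains the bound.

**Step 3: Realization by linear predictors.** Let $R_0=\lfloor(\Lambda+1)/2\rfloor$, so that $\Lambda/3\le R_0\le\Lambda$. Condition (5) holds whenever $R\le R_0$, $r\le\lg k$ and $D\le L$. In this step $D=1$, so every $\theta^\sigma$ is a unit vector.

For general features, take
$$
R=\min\{R_0,\lfloor k/2\rfloor\},\qquad r=\lfloor\lg(k/R)\rfloor.\tag{6}
$$
Use the $R2^r\le k$ labels $(j,a)$, and give any other labels score zero. Let $w_{i,(j,a)}$ be the standard basis vector of coordinate $(j,c_{i,j},a)$. Each point then reads one whole cell at each scale, so Lemma 5(a) applies.

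We claim that $Rr\gtrsim\Lambda\log(1+k/\Lambda)$. If $R=\lfloor k/2\rfloor$, this holds because $Rr\gtrsim k$. Otherwise $R\asymp\Lambda$ and $r\gtrsim\log(1+k/\Lambda)$. This proves the first lower bound of Theorem 2.

For multiclass linear predictors, take
$$
r=\max\{1,\lfloor\tfrac12\lg k\rfloor\},\qquad
R=\min\big\{R_0,\ \max\{1,\lfloor\tfrac14\lg k\rfloor\}\big\}.
$$
Now $\theta^\sigma$ has $2^r(4^R-1)/3\le k$ coordinates. With $x_i=1\in\mathbb R$, the scores of every point are the whole vector $\theta^\sigma$, padded with zeros. Lemma 5(a) applies with $Rr\gtrsim\log k\cdot\min\{\log k,\Lambda\}$. This completes the proof of Theorem 2.

The same multiclass construction with $R=1$ and $r=\lfloor\lg k\rfloor$ satisfies the conditions of Lemma 5(b). This completes the proof of Theorem 1.

**Step 4: Realization by convex hulls.** We use the following fact about random sign vectors. It is in the spirit of Giannopoulos and Hartzoulaki (2002), and we prove it in Appendix B.

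**Lemma 6.** *There is a universal constant $M_0$ with the following property. Suppose that $M\ge\max\{M_0,m^{10}\}$, $D=\lfloor\frac12\lg M\rfloor$, $2^r\le k\le2^m$, and (5) holds. Then there are $M$ sign vectors whose convex hull contains, for every $\sigma$, a point within $1/(8m)$ of $\theta^\sigma/2$ in $\ell_\infty$.*

Choose $R$ and $r$ as in (6). Define $u^{(h)}_{i,(j,a)}$ to be coordinate $(j,c_{i,j},a)$ of the $h$-th sign vector, and give any other labels score zero. Let $v^\sigma$ be the score array of the convex combination from Lemma 6.

Condition (5) gives $R\le4^{R-1}\le m$, so every $\delta_j\ge1/m$. If $s_{i,j}(\sigma)\ne s_{i,j}(\sigma')$, then
$$
\|v_i^\sigma-v_i^{\sigma'}\|_\infty\ge\frac{\delta_j}2-\frac1{4m}\ge\frac{\delta_j}4.
$$
Lemma 5(a) gives the first lower bound of Theorem 3. Taking $R=1$ and $r=\lfloor\lg k\rfloor$ instead, Lemma 5(b) gives the second.

If $M<M_0$, then $m$ and $k$ are bounded by universal constants. Both bounds then follow from the two constant arrays $\pm1$ and the loss $\phi_i(z)=z_1$. This completes the proof of Theorem 3.

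**Remark 1.** The lower bounds for arbitrary losses also hold for uniform convergence on i.i.d. data. Let an example consist of its addresses and a uniform sign, and multiply its loss by that sign. Every predictor then has population risk zero. The expected largest deviation of the empirical risk is therefore at least the quantity in Lemma 5(a).

## 5 Discussion

We have determined the dimension-free Rademacher complexity of linear predictors under $\ell_\infty$-Lipschitz losses. A nonconvex loss can read different labels at different scales, and the contributions of these scales add up. For a convex loss, one label drawn from a subgradient controls all scales, and that label has entropy at most $\log k$.

Three questions remain. First, for convex hulls with convex losses, we do not know whether the additive term $\Lambda$ in Theorem 3 is necessary. Second, for convex hulls with arbitrary losses, our bounds can differ when $\Lambda<k<\Lambda^2$, and the lower bounds require a large base class. Third, our lower bounds concern the worst loss in a class. A particular loss, such as cross-entropy with one weight vector per label, may have smaller complexity.

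## A Proof of main lemmas

### A.1 Proof of Lemma 1

**A correlation bound.** Let $U\in\mathbb R^m$ be a function of a random variable $W$. By Pinsker's inequality and the independence of the signs,
$$
\sum_i\mathbb E\big(\mathbb E[\varepsilon_i\mid W]\big)^2\le2\sum_iI(\varepsilon_i;W)\le2I(\varepsilon;W).
$$
The Cauchy–Schwarz inequality then gives
$$
\mathbb E\langle\varepsilon,U\rangle\le\sqrt{2I(\varepsilon;W)\,\mathbb E\|U\|^2}.\tag{7}
$$

**Resampling.** For each $j$, construct a Markov chain $\theta\to O\to\theta'\to W_j$ as follows.

1. Draw $O$ from the law of $O_j$ given $\theta$.
2. Draw $\theta'$ from the posterior of the parameter given $O$.
3. Draw $W_j$ from the law of $O_j$ under the parameter $\theta'$.

Given $\theta$, take these chains independent of each other and of $\varepsilon$.

Each of the pairs $(\theta,O)$, $(\theta',O)$ and $(\theta',W_j)$ has the law of $(\theta,O_j)$. Moreover, $O$ and $W_j$ are conditionally independent given $\theta'$. Hence $(O,W_j)$ has the law of $(O_j,O_j')$. By data processing,
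$$
I(\theta;W_j)\le I(O;W_j)=P_j.
$$

Let $\widehat F_j(o)=\mathbb E[F\mid O_j=o]$ and $U_j=\widehat F_j(W_j)$. Then
$$
F(\theta)-U_j=\big(F(\theta)-\widehat F_j(O)\big)+\big(\widehat F_j(O)-F(\theta')\big)+\big(F(\theta')-\widehat F_j(W_j)\big).
$$
Each of the three terms has mean squared norm $md_j^2$. Therefore
$$
\big(\mathbb E\|F-U_j\|^2\big)^{1/2}\le3\sqrt m\,d_j.\tag{8}
$$
This also holds for $j=-1$ if we put $U_{-1}=\mathbb EF$ and let $W_{-1}$ be constant.

**Chaining.** By data processing, (1) and the monotonicity of $P_j$,
$$
I(\varepsilon;W_{j-1},W_j)\le I(\theta;W_{j-1})+I(\theta;W_j)\le2P_j.
$$
By (8), we have $(\mathbb E\|U_j-U_{j-1}\|^2)^{1/2}\le6\sqrt m\,d_{j-1}$. Hence (7) gives
$$
\mathbb E\langle\varepsilon,U_j-U_{j-1}\rangle\le12\sqrt{mP_j}\,d_{j-1}.
$$
Finally, $\mathbb E\langle\varepsilon,U_{-1}\rangle=0$, and (8) gives $\mathbb E\langle\varepsilon,F-U_J\rangle\le3md_J$. Add these bounds and divide by $m$. ∎

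### A.2 Proof of Lemma 2

**The sketches.** Let $\iota(n)$ be the mutual information between $\theta$ and $n$ sketches. By (1), the mutual information between two disjoint batches of $n$ sketches is $2\iota(n)-\iota(2n)$.

Let $X_j$ and $X_j'$ be the sketches in $O_j$ and $O_j'$. Each batch has fewer than $2^{j+1}$ members, so
$$
\sum_{j\ge0}2^{-j}I(X_j;X_j')
\le4\sum_{j\ge0}\Big(\frac{\iota(2^{j+1})}{2^{j+1}}-\frac{\iota(2^{j+2})}{2^{j+2}}\Big)
\le2\iota(2)\le4\iota(1).\tag{9}
$$
For convex hulls, $\iota(1)\le\log M$, which proves the lemma in that case. For linear predictors, $\iota(1)\le\mathbb E\|\theta\|^2/2\le1/2$.

**The additional measurements.** Write $G=(G_0,\dots,G_j)$, and let $G'$ be its copy in $O_j'$. By the chain rule,
$$
P_j=I(X_j;X_j')+I(G;X_j'\mid X_j)+I(X_j,G;G'\mid X_j').
$$
The second term is at most $I(G;X_j,X_j')\le I(G;\theta)$. The third is at most $I(G';\theta)$ for the same reason. Thus $P_j\le I(X_j;X_j')+2I(\theta;G)$.

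Work in an eigenbasis of $Q$, with eigenvalues $q_l$, and put $\lambda_l=\mathbb E\theta_l^2$. The measurements $G$ observe each $\theta_l$ in independent Gaussian noise, with total precision at most $2\cdot4^jq_l/k$. The Gaussian channel bound gives
$$
2I(\theta;G)\le\sum_l\log\big(1+2\cdot4^jq_l\lambda_l/k\big).
$$

For $x>0$, put $y_j=2^j\sqrt x$. Since $\log(1+y^2)/y\lesssim\min\{y,y^{-1/2}\}$, summing two geometric series gives
$$
\sum_{j\ge0}2^{-j}\log(1+4^jx)=\sqrt x\sum_{j\ge0}\frac{\log(1+y_j^2)}{y_j}\lesssim\sqrt x.
$$
The additional measurements therefore contribute to $\sum_j2^{-j}P_j$ at most a constant times
$$
\sum_l\sqrt{q_l\lambda_l/k}\le\sqrt{\operatorname{tr}Q\cdot\mathbb E\|\theta\|^2/k}\le1.
$$
Together with (9), this proves the lemma. ∎

### A.3 Proof of Lemma 3

Write $t=2^j$.

**Part (a).** Let $\widehat v_j$ be the average of $u^{(h)}$ over the $t$ sketches in $Y_j$. Condition on $(\theta,O_{j-1})$. By Hoeffding's lemma, each error $Z$ satisfies $\mathbb Ee^{sZ}\le e^{s^2/(2t)}$ for all real $s$. With an independent standard Gaussian $g$,
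$$
\mathbb Ee^{tZ^2/4}=\mathbb Ee^{\sqrt{t/2}\,gZ}\le\mathbb Ee^{g^2/4}=\sqrt2\le\frac32.
$$

**Part (b).** Work in an eigenbasis of $Q$. In coordinate $l$, the sketches in $Y_j$ have total precision $t$, and $G_j$ has precision $t^2q_l/k$. The precision-weighted estimate of $\theta_l$ has a centered Gaussian error of variance $(t+t^2q_l/k)^{-1}$. These errors are independent across $l$ and independent of $(\theta,O_{j-1})$.

Let $\widehat\theta_l$ be this estimate if $tq_l\ge\beta$, and zero otherwise. Put $\widehat v_{j,i,a}=\langle w_{i,a},\widehat\theta\rangle$. Writing $w_l$ for the coordinates of $w_{i,a}$, the error has the stated form with
$$
b_{j,i,a}=-\sum_{l:\,tq_l<\beta}w_l\theta_l,\qquad
\tau_{j,i,a}=\sum_{l:\,tq_l\ge\beta}\frac{w_l^2}{1+tq_l/k}\le1.
$$
Inequality (4) holds because $\mathbb Ee^{tZ^2/4}=(1-\tau/2)^{-1/2}\le1+\tau/2$ for $\tau\in[0,1]$.

For each $l$,
$$
\sum_{j:\,2^jq_l\ge\beta}\frac1{1+2^jq_l/k}\le\sum_{n\ge0}\frac1{1+2^n\beta/k}\le3+\lg(k/\beta).
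$$
Since $\sum_lw_l^2\le1$, this gives the bound on $\sum_j\tau_{j,i,a}$.

Next, the definition of $Q$ gives $m^{-1}\sum_{i,a}b_{j,i,a}^2=\sum_{l:\,2^jq_l<\beta}q_l\theta_l^2$. Hence
$$
\frac1m\sum_j2^j\sum_{i,a}b_{j,i,a}^2=\sum_l\theta_l^2\sum_{j:\,2^jq_l<\beta}2^jq_l\le2\beta.
$$

Finally, $\tau_{j,i,a}=w_{i,a}^\top f(Q)w_{i,a}$, where $f(q)=\mathbf 1\{tq\ge\beta\}/(1+tq/k)$. In the multiclass case, $Q=Q_0\otimes I_k$ with $Q_0=m^{-1}\sum_ix_ix_i^\top$. Thus $\tau_{j,i,a}=x_i^\top f(Q_0)x_i$, which does not depend on $a$. ∎

### A.4 Proof of Lemma 4

Fix $i$ and omit it from the notation. At stage $j$, write $t=2^j$ and
$$
e_a=\widehat v_a-v_a(\theta)=Z_a+b_a.
$$

**Part (a).** The posterior mean has mean squared error no larger than that of $\phi(\widehat v)$. Hence
$$
\mathbb E\operatorname{Var}(F\mid O_j)\le\mathbb E\max_ae_a^2\le2\,\mathbb E\max_aZ_a^2+2\,\mathbb E\sum_ab_a^2.
$$
By Jensen's inequality and (4),
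$$
\exp\Big(\frac t4\,\mathbb E\max_aZ_a^2\Big)\le1+\sum_a\mathbb E\big(e^{tZ_a^2/4}-1\big)\le1+\frac12\sum_a\tau_a.
$$
This proves both inequalities.

**Part (b).** We proceed in three steps.

*Step 1: Draw a label from a subgradient.* Choose a subgradient of $\phi$ at $v(\theta)$. Its $\ell_1$ norm is at most one, so its absolute values are dominated by a probability vector $p(\theta)$. By convexity and Jensen's inequality, for every $z\in\mathbb R^k$,
$$
\big(\phi(v(\theta))-\phi(z)\big)_+^2\le\sum_ap_a(\theta)\big(v_a(\theta)-z_a\big)^2.\tag{10}
$$

Given $\theta$, draw a label $A$ from $p(\theta)$, independently of all observations. Let $\mu$ be the law of $A$, and let $\pi_j$ be its posterior given $O_j$. Put
$$
\Delta_j=\mathbb E\,\mathsf{KL}(\pi_j\,\|\,\pi_{j-1})=I(A;Y_j\mid O_{j-1}).
$$
By the chain rule, $\sum_j\Delta_j\le H(A)\le\log k$.

*Step 2: Compare two posterior draws.* Given $O_j$, let $(\theta',A')$ be an independent copy of $(\theta,A)$. Then $(\theta',A',O_j)$ has the law of $(\theta,A,O_j)$. Given $(\theta,\theta',O_j)$, the label $A'$ has law $p(\theta')$. By the symmetry of $(\theta,\theta')$ and by (10),
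$$
\begin{aligned}
\mathbb E\operatorname{Var}(F\mid O_j)
&=\mathbb E\big(F(\theta')-F(\theta)\big)_+^2\\
&\le\mathbb E\big(v_{A'}(\theta')-v_{A'}(\theta)\big)^2\\
&\le2\,\mathbb E\big(v_{A'}(\theta')-\widehat v_{A'}\big)^2+2\,\mathbb E\big(\widehat v_{A'}-v_{A'}(\theta)\big)^2\\
&=2\,\mathbb Ee_A^2+2\,\mathbb Ee_{A'}^2.
\end{aligned}
$$
Both $b_A^2$ and $b_{A'}^2$ are at most $\sum_ab_a^2$. Therefore
$$
\Gamma_j\le4t\,\mathbb EZ_A^2+4t\,\mathbb EZ_{A'}^2+8B_j.\tag{11}
$$

*Step 3: Bound the two noise terms.* Put $\bar\tau=\sum_a\mu(a)\tau_a$. Given $\theta$, the label $A$ is independent of the noise. Thus (4) and the inequality $x\le e^x-1$ give
$$
t\,\mathbb EZ_A^2\le2\bar\tau.
$$

Given $(\theta,O_j)$, the vector $Z$ is determined and $A'$ has law $\pi_j$. Apply (2) with $\pi=\pi_j$, $\pi'=\pi_{j-1}$ and $f_a=tZ_a^2/4-\tau_a/2$. Taking expectations and using Jensen's inequality gives
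$$
\mathbb Ef_{A'}\le\Delta_j+\log\mathbb E\sum_a\pi_{j-1}(a)\,\mathbb E\big[e^{f_a}\mid\theta,O_{j-1}\big].
$$
By (4), each conditional expectation is at most one, so $\mathbb Ef_{A'}\le\Delta_j$. Since $A'$ has law $\mu$, this means that
$$
t\,\mathbb EZ_{A'}^2\le4\Delta_j+2\bar\tau.
$$
Substituting both bounds into (11) gives $\Gamma_j\le16\Delta_j+16\bar\tau+8B_j$. ∎

### A.5 Proof of Lemma 5

Scale $j$ has $N_j=D4^jr\le m$ addresses. For each of them, let $X_{j,c,\nu}$ be the sum of $\varepsilon_i$ over the points that drew it. With $n=m/N_j\ge1$, such a sum satisfies $\mathbb EX^2=n$ and $\mathbb EX^4\le n+3n^2\le4n^2$. Hölder's inequality gives
$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt n}2.
$$
Consequently,
$$
\mathbb E\sum_{c,\nu}|X_{j,c,\nu}|\ge\frac12\sqrt{mN_j}.\tag{12}
$$
Let $\sigma^*$ be the message whose entry at each address is the sign of the corresponding sum, with ties broken arbitrarily.

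**Part (a).** Set
$$
\psi_i(\sigma)=\frac1{16}\sum_j\delta_js_{i,j}(\sigma).
$$
Suppose that $j$ is the first scale with $s_{i,j}(\sigma)\ne s_{i,j}(\sigma')$. Then
$$
|\psi_i(\sigma)-\psi_i(\sigma')|\le\frac18\sum_{j'\ge j}\delta_{j'}\le\frac{\delta_j}4\le\|v_i^\sigma-v_i^{\sigma'}\|_\infty.
$$
If there is no such scale, the left side is zero. It follows that
$$
\phi_i(z)=\min_\sigma\big\{\psi_i(\sigma)+\|z-v_i^\sigma\|_\infty\big\}
$$
is a loss with $\phi_i(v_i^\sigma)=\psi_i(\sigma)$. Evaluating at $\sigma^*$ and using (12),
$$
\mathbb E\,\mathsf{Rad}(\phi\circ\mathcal V)\ge\frac1{32}\sum_{j=0}^{R-1}\delta_j\sqrt{\frac{N_j}m}=\frac1{32}\sqrt{\frac{RDr}m}.
$$

**Part (b).** Let $\phi_i(z)$ be the maximum of $z_a$ over the symbols $a$ whose entry $\nu_{i,0}$ is $+1$. This is a convex loss. The value $\phi_i(v_i^\sigma)$ depends on $i$ only through its address, and
$$
s_{i,0}(\sigma)\big(\phi_i(v_i^\sigma)-\tfrac14\big)\ge\tfrac18.
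$$
Hence
$$
\sum_i\varepsilon_i\big(\phi_i(v_i^{\sigma^*})-\tfrac14\big)\ge\frac18\sum_{c,\nu}|X_{0,c,\nu}|.
$$
Take expectations and apply (12) with $N_0=Dr$. ∎

## B Proof of the auxiliary lemma (Lemma 6)

By (5), there are at most $4^m$ messages, and each $\theta^\sigma$ has at most $2mk$ coordinates. Let $\xi$ be a uniform sign vector on these coordinates, and put
$$
f_\sigma(\xi)=\prod_l\big(1+\theta_l^\sigma\xi_l/2\big)>0.
$$
Then
$$
\mathbb Ef_\sigma=1,\qquad\mathbb E[f_\sigma\xi_l]=\theta_l^\sigma/2,\qquad\mathbb Ef_\sigma^2\le e^{D/4}.
$$
Let $\eta=1/(32m)$ and $T=e^{D/4}/\eta$, and define $\widetilde f_\sigma=f_\sigma\mathbf 1\{f_\sigma\le T\}$. The second moment bound gives $\mathbb E(f_\sigma-\widetilde f_\sigma)\le\eta$.

Draw independent copies $\xi^{(1)},\dots,\xi^{(M)}$ of $\xi$, and consider the averages
$$
z_\sigma=\frac1M\sum_h\widetilde f_\sigma(\xi^{(h)}),\qquad
y_{\sigma,l}=\frac1M\sum_h\widetilde f_\sigma(\xi^{(h)})\,\xi_l^{(h)}.
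$$
We apply Hoeffding's inequality and a union bound, using $k\le2^m$. The probability that some average differs from its mean by more than $\eta$ is at most
$$
2(2mk+1)4^m\exp\Big(-\frac{M\eta^2}{2T^2}\Big)\le\exp\Big(4m-\frac{M}{2^{21}m^4e^{D/2}}\Big).
$$
Since $m^5e^{D/2}\le M^{0.87}$, this is less than one when $M_0$ is large enough. Fix sign vectors for which no such deviation occurs. Then
$$
|z_\sigma-1|\le2\eta,\qquad|y_{\sigma,l}-\theta_l^\sigma/2|\le2\eta.
$$

The vector $y_\sigma/z_\sigma$ is a convex combination of the sign vectors, so its entries lie in $[-1,1]$. Therefore
$$
\Big|\frac{y_{\sigma,l}}{z_\sigma}-\frac{\theta_l^\sigma}2\Big|\le|1-z_\sigma|+\Big|y_{\sigma,l}-\frac{\theta_l^\sigma}2\Big|\le4\eta=\frac1{8m}.\qquad∎
$$
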